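# Persistent excitation and kernel identification of neural fields with finitely many electrodes and one sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural fields with a bounded kernel, an analytic sigmoid and nonresonant time constants are driven through finitely many electrodes. Either the sigmoid is odd or one electrode profile is positive. Under a recruitment condition, a single periodic input, arbitrarily small and independent of the field, is shown to excite every direction persistently if and only if the field has no exact synchrony. Among the recruitable fields with no synchrony and no region cut off from the sensor, one noise-free scalar record of arbitrarily short duration determines the kernel, the time constants and the initial state, up to a relabeling of the neurons and sign changes. These three conditions hold for generic continuous kernels, even with one localized electrode and one localized sensor. Two counterexamples show that the excitation theorem needs both recruitment and nonresonance.

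## 1 Introduction

Adaptive observers recover unknown parameters when a signal built from the state is persistently exciting. For linear finite-dimensional systems, this property can be enforced through the input [6]. Brivadis, Chaillet and Auriol [7] designed an adaptive observer for the synaptic kernel of a neural field, as an online alternative to the offline methods of [4, 14]. They left open the link between excitation of the input and excitation of the firing rates, and raised the question again in [8]. Their observer also needs a whole population to be measured, and the remaining one to be dissipative with known incoming kernels.

In practice, a continuum of neurons is stimulated through a few electrodes and recorded through a spatial average. In this paper, we study what such an experiment reveals. Under Assumptions 2.1 and 2.2 below and a recruitment condition, we show that exact synchrony is the only obstruction to excitation (Theorem 4.3). We then show that, among minimal fields, one scalar output determines the entire field up to isomorphism (Theorem 4.4). This includes the connections between neurons that are neither stimulated nor recorded. Neither theorem assumes dissipativity or knowledge of the initial state.

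The closest identifiability results concern finitely many neurons. Albertini and Sontag [3] proved that the input-output map of a generic recurrent network determines its weights up to symmetries; see [19] for feedforward networks. Such results rest on the linear independence of finitely many sigmoids. That independence is lost in the continuum, where nontrivial integrals of sigmoids can vanish identically [16]. Section 5 shows that this loss creates real obstructions.

The recent work [5] designs excitation for finite-dimensional systems by driving the state into saturation with large inputs. It recovers the coupling matrix under full actuation and with an injective output matrix. We also exploit saturation, but only inside the proof, where analyticity gives access to it from small inputs. Saturation switches the coupling off and isolates the linear decay, which in turn forces every orbit closure to contain an invariant *linear* subspace. The enlargement of a family of vector fields used for this purpose follows [12, 1].

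**Notation.** $(\Omega,\mu)$ is a standard Borel space with a finite measure. We set $X=L^\infty(\Omega)$, $H=L^2(\Omega)$ and $\langle v,g\rangle=\int vg\,d\mu$. Functions, sets and $\sigma$-algebras are considered up to null sets, and $\operatorname{sign}0=0$. The Hilbert-Schmidt norm is $\|\cdot\|_{\mathcal L_2}$. We use the Lusin-Souslin theorem [13, §15]: a Borel injection between standard Borel spaces has a Borel image and a Borel inverse.

## 2 Problem statement

### 2.1 Functional setting

A *field* $\Sigma=(\Omega,\tau,w,b,c)$ is the system

$$
\tau\dot z=-z+WS(z)+b\cdot u(t),\qquad y=\langle c,S(z)\rangle,\qquad (Wg)(r)=\int_\Omega w(r,r')g(r')\,d\mu(r').\tag{1}
$$

Here $z(t)\in X$ is the activity, $\tau\in X$ gives the time constants and $w\in L^\infty(\Omega^2)$ is the kernel. The electrode profiles are $b=(b_1,\dots,b_m)\in X^m$, the input is $u(t)\in\mathbb R^m$, and the sensor profile is $c\in H$. Several populations sharing the activation $S$ are described by taking $\Omega$ to be a disjoint union. The operator $W$ is Hilbert-Schmidt on $H$ and bounded from $L^1$ to $X$.

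**Assumption 2.1 (Activation).** The function $S:\mathbb R\to\mathbb R$ has a bounded holomorphic extension to a strip around $\mathbb R$, and distinct limits $s_\pm$ at $\pm\infty$. Moreover, $S$ is odd or $b_1>0$ a.e.

This covers $\tanh$, $\arctan$ and $\operatorname{erf}$ with arbitrary electrodes, and logistic functions when $b_1>0$. By Cauchy's estimates, every derivative of $S$ is bounded and $z\mapsto S(z)$ is analytic on $X$. Solutions of (1) are therefore global. They depend continuously on the input in $L^1$, and on the initial state in both $X$ and $H$.

**Assumption 2.2 (Nonresonance).** The decay rate $a=1/\tau$ takes its values in a compact set $\Lambda\subset(0,+\infty)$ such that $\lambda\neq\lambda'+k\lambda''$ for all $\lambda,\lambda',\lambda''\in\Lambda$ and all integers $k\geq1$.

This holds if $\tau$ is constant, if $\sup\tau<2\inf\tau$, or if $\tau$ takes two values neither of which is a multiple of the other.

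### 2.2 Problem formulation

**Problem 2.3.** Find an input, independent of the field, that makes $S(z)$ persistently exciting and for which $y$ determines the field.

Some obstructions affect every input. The first one is synchrony.

**Definition 2.4.** A *synchrony subspace* is a space $V=\varepsilon L^2(\Omega,\mathcal F,\mu)$, where $\varepsilon:\Omega\to\{\pm1\}$ is measurable and $\mathcal F$ is a sub-$\sigma$-algebra, such that $\tau$ is $\mathcal F$-measurable, $b_1,\dots,b_m\in V$ and $WV\subset V$.

This is a measurable version of balanced partitions [10], with signs as in [2]; see [11] for the graphon analogue. Under Assumption 2.1, we have $S(V)\subset V$. This is clear if $S$ is odd. If $b_1>0$, then $\varepsilon=\operatorname{sign}(\varepsilon b_1)$ is $\mathcal F$-measurable, so we may take $\varepsilon=1$.

Hence solutions starting in $V$ stay in $V$. Along them, no input can reveal the action of $W$ on $V^\perp$, even if the whole state is measured.

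Let $R$ be the smallest linear subspace of $X$ that contains $b_1,\dots,b_m$ and is preserved by $h\mapsto\tau h$ and $h\mapsto W\operatorname{sign}h$. Every synchrony subspace contains $R$.

**Definition 2.5.** A field is

- *irreducible* if $H$ is its only synchrony subspace;
- *recruitable* if there is no set of positive measure on which all elements of $R$ vanish;
- *visible* if there is no set $E$ of positive measure such that $c=0$ on $E$ and $w=0$ on $(\Omega\setminus E)\times E$;
- *minimal* if it has these three properties.

Recruitment says that saturation can spread from the electrodes to every neuron. It holds for all kernels if the supports of the $b_j$ cover $\Omega$. It also holds if $w\ge0$, $b_1\ge0$ and the supports of the functions $W^kb_1$ cover $\Omega$.

In a recruitable field, the closure $\overline R$ in $X$ contains a function $h_*\neq0$ a.e. Indeed, choose $h_n\in R$ of norm at most one whose supports cover $\Omega$, and independent variables $\xi_n$ uniform on $[0,1]$. By Fubini's theorem, $\sum2^{-n}\xi_nh_n$ is almost surely suitable. **If $S$ is not odd, we always take $h_*=b_1$.**

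Finally, a scalar output cannot see how the neurons are labeled.

**Definition 2.6.** An *isomorphism* from $\tilde\Sigma$ to $\Sigma$ is a map $\Pi g=\varepsilon\,(g\circ\pi)$ from $L^\infty(\tilde\Omega)$ to $X$ such that

$$
\tau=\tilde\tau\circ\pi,\qquad b_j=\Pi\tilde b_j,\qquad W\Pi=\Pi\tilde W,\qquad \langle c,\Pi g\rangle=\langle\tilde c,g\rangle\ \text{ for all } g.\tag{2}
$$

Here $\varepsilon$ is a measurable sign function, and $\pi$ is a Borel bijection between full-measure subsets of $\Omega$ and $\tilde\Omega$ that preserves null sets in both directions.

## 3 Minimal neural fields

Minimality holds for all kernels if the electrodes separate points, and for generic kernels with any single electrode.

**Proposition 3.1.**

(a) If $b_1>0$, the map $b:\Omega\to\mathbb R^m$ is injective and $c\neq0$ a.e., then the field is minimal for every bounded kernel.

(b) Let $\Omega$ be the closure of a bounded open subset of $\mathbb R^q$, with Lebesgue measure. Fix $\tau$, one electrode $b\in X\setminus\{0\}$ and one sensor $c\in H\setminus\{0\}$. For $w$ in a residual subset of $C(\Omega^2)$, we have $\overline R\supset C(\Omega)$ and the field is minimal.

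For instance, (a) applies to one positive, strictly monotone profile on an interval. It also applies to $q+1$ radial Gaussian profiles with affinely independent centers in $\mathbb R^q$.

*Proof.* (a) Recruitment and visibility are immediate. A synchrony subspace has the form $L^2(\mathcal F)$ with $b$ measurable for $\mathcal F$. Since $b$ is injective, $\mathcal F$ is the full $\sigma$-algebra.

(b) Fix a polynomial $p$ and $\eta>0$. We show that the set of kernels with $\operatorname{dist}_X(p,R)<\eta$ has dense interior. Let $P_d$ be the space of polynomials of degree at most $d$. By density, we may start from $w\in P_d\otimes C(\Omega)$ with $d\geq\max(1,\deg p)$.

Linearly independent functions $g_0,\dots,g_n\in H$ admit continuous dual functions $\psi_0,\dots,\psi_n$. By adding terms $p_k\otimes\psi_k$ to $w$, we can therefore move the $Wg_k$ independently by small elements of $P_d$.

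Take $g_0=\operatorname{sign}b$ and $h=Wg_0$. After a first perturbation, $h/b$ has infinite essential range on $\{b\neq0\}$. Otherwise $h/b$, $(h+s)/b$ and $(h+sr_1)/b$ would all take finitely many values for small $s\neq0$. So would the coordinate $r_1$ on $\{b\neq0\}$, which is impossible.

For all but countably many $\lambda$, we have $h-\lambda b\neq0$ a.e., and the corresponding functions $\operatorname{sign}(h-\lambda b)$ span an infinite-dimensional space. Choose $n=\dim P_d$ of them, $g_1,\dots,g_n$, so that $g_0,\dots,g_n$ are independent. After a second perturbation that leaves $h$ unchanged, $Wg_1,\dots,Wg_n$ is a basis of $P_d$. Thus

$$
p=\sum_k\alpha_kW\operatorname{sign}(W\operatorname{sign}b-\lambda_kb).
$$

The right-hand side lies in $R$ for every kernel. By dominated convergence, it is continuous in the kernel at $w$. This proves the claim, and Baire's theorem gives $\overline R\supset C(\Omega)$ on a residual set. Such fields are recruitable and irreducible.

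Finally, the kernels whose zero set has measure less than $\eta$ form an open set containing all nonzero polynomials. So $w\neq0$ a.e. generically, which gives visibility since $c\neq0$. ∎

## 4 Excitation and identification

### 4.1 Input design

Let $C_0$ be the Banach space of continuous functions $\omega:[0,1]\to\mathbb R^m$ with $\omega(0)=0$.

**Definition 4.1.** A continuous input $u$ is *rich* if, for some integer $p\geq1$, every element of $C_0$ is a limit point as $\rho\to0^+$ of the functions

$$
u_\rho(s)=\rho^{-p}\big(u(\rho^2s)-u(0)\big).
$$

**Example 4.2.** Almost every Brownian path is rich, with $p=1$. Indeed, each $u_{1/n}$ follows the Wiener law, which has full support. The event that $u_{1/n}$ visits a given open ball infinitely often thus has positive probability, hence probability one by Blumenthal's law. We conclude by separability of $C_0$.

The primitive of such a path is rich with $p=3$. Richness depends only on the germ at $0$ and is preserved by nonzero scalar factors. Hence, for every $T>0$, there are rich inputs that are $C^1$, $T$-periodic and arbitrarily small.

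Rich inputs will play the role of the universal inputs of Sussmann [18] and of Sontag and Wang [17]. The idea that one input can replace all experiments on an analytic system is taken from these works.

### 4.2 Main results

In [7], a signal $g$ is called persistently exciting with respect to a self-adjoint, positive and injective operator $P$ if there are $T,\kappa>0$ such that

$$
\int_t^{t+T}\langle v,g(s)\rangle^2ds\geq\kappa\|Pv\|_H^2,\qquad\forall v\in H,\ \forall t\ge0.\tag{3}
$$

**Theorem 4.3 (Excitation).** *Consider a recruitable field satisfying Assumptions 2.1 and 2.2, and a rich $T$-periodic input. Then (1) has a $T$-periodic solution, and the following are equivalent.*

(i) *The field is irreducible.*

(ii) *For every solution $z$ and every $v\in H\setminus\{0\}$,*

$$
\inf_{t\ge0}\int_t^{t+2T}\langle v,S(z(s))\rangle^2ds>0.
$$

(iii) *For every $T$-periodic solution $z$, the signal $S(z)$ satisfies (3) for some self-adjoint, positive and injective $P$.*

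We do not claim the operator inequality (3) along non-periodic solutions. Section 4.3 shows that the observer of [7] does not need it.

**Theorem 4.4 (Identification from one sensor).** *Let $\Sigma$ and $\tilde\Sigma$ be minimal fields satisfying Assumptions 2.1 and 2.2 with the same $S$ and the same $\Lambda$. Apply the same rich input to both, from arbitrary bounded initial states $z_0$ and $\tilde z_0$. Let $\delta>0$. Then $y=\tilde y$ on $[0,\delta]$ if and only if there is an isomorphism $\Pi$ from $\tilde\Sigma$ to $\Sigma$ with $z_0=\Pi\tilde z_0$.*

The domains, time constants and profiles of the two fields are not assumed to agree. For $S=\tanh$ and constant $\tau$, Proposition 3.1(b) shows that both theorems apply to a generic kernel in any dimension, with $b$ and $c$ the indicators of two small disjoint balls. When the electrodes are known and separate points, no ambiguity remains.

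**Corollary 4.5.** *Fix $\Omega$, $S$ and $\Lambda$ as in Assumptions 2.1 and 2.2, an injective profile $b$ with $b_1>0$, and a rich input. Among all bounded kernels and all sensors with $c\neq0$ a.e., the record $y|_{[0,\delta]}$ determines $(w,\tau,c,z_0)$.*

Indeed, these fields are minimal by Proposition 3.1(a), and $b=\Pi b$ forces $\varepsilon=1$ and $\pi=\mathrm{Id}$.

### 4.3 Application to the adaptive observer

Split $\Omega=\Omega_1\sqcup\Omega_2$, where $z_2=z|_{\Omega_2}$ is measured, and write $W_{ij}$ for the blocks of $W$. The observer of [7] estimates $D=\tau^{-1}(W_{21}\ \ W_{22})$ by

$$
\begin{cases}
\tau\dot{\hat z}_1=-\hat z_1+W_{11}S(\hat z_1)+W_{12}S(z_2)+b\cdot u,\\
\dot{\hat z}_2=\tau^{-1}(-z_2+b\cdot u)+\hat D\hat g-\beta(\hat z_2-z_2),\\
\dot{\hat D}=-\gamma(\hat z_2-z_2)\hat g^*,\qquad \hat g=(S(\hat z_1),S(z_2)),
\end{cases}\tag{4}
$$

with $\beta,\gamma>0$. Consider the following hypotheses.

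**(H)** The input is locally absolutely continuous. Either $\Omega_1$ is empty, or $x\mapsto\tau^{-1}(-x+W_{11}S(x))$ is strongly dissipative on $L^2(\Omega_1)$ with a constant $\alpha$ such that $4\alpha\beta>\|S'\|_\infty^2\|\tau^{-1}W_{21}\|^2$.

Under (H), the first part of [7, Theorem 4.4] states that $\hat z-z\to0$ in $H$ and that $\|\hat D\|_{\mathcal L_2}$ stays bounded. We obtain parameter convergence with no assumption on the trajectory.

**Corollary 4.6.** *Assume (H), the hypotheses of Theorem 4.3 and irreducibility. Then every solution of (1) and (4) satisfies $\|(\hat D(t)-D)P\|_{\mathcal L_2}\to0$ for every compact operator $P$ on $H$.*

This covers all the operators $P$ allowed in [7], since (3) forces $P$ to be compact.

### 4.4 Proofs

Set $K=aW$ and $f_\nu(z)=-az+KS(z)+a\,b\cdot\nu$ for $\nu\in\mathbb R^m$. Given $z_0\in X$, let $M$ be the closure in $X$ of the set of points

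$$
e^{t_kf_{\nu_k}}\circ\dots\circ e^{t_1f_{\nu_1}}(z_0),\qquad k\ge1,\quad\nu_i\in\mathbb R^m,\quad t_i\in\mathbb R.\tag{5}
$$

Negative times are allowed, so each flow $e^{tf_\nu}$ maps $M$ onto itself. In Sections 4.4.1 to 4.4.3, the field is recruitable and satisfies Assumptions 2.1 and 2.2.

#### 4.4.1 Proof that one experiment probes all of $M$

**Lemma 4.7.** *Let $v\in H$, and let $F(z)=\langle v,S(z)\rangle$ or $F(z)=\langle v,z\rangle$. If $F$ vanishes on $[0,\delta]$ along the solution issued from $z_0$ under a rich input, then $F=0$ on $M$.*

*Proof.* For $(\rho,\omega)\in\mathbb R\times C_0$, solve

$$
\zeta'(s)=\rho^2f_{u(0)+\rho^p\omega(s)}(\zeta(s)),\qquad\zeta(0)=z_0,
$$

and set $\Psi(\rho,\omega)=F(\zeta(1))$. The analytic implicit function theorem, applied to the integral equation in $C([0,1];X)$, shows that $\Psi$ is analytic. For small $\rho>0$, we have $\Psi(\rho,u_\rho)=F(z(\rho^2))=0$.

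Suppose that some $\partial_\rho^k\Psi(0,\cdot)$ is not identically zero, and take the least such $k$. By Taylor's formula, $\rho^{-k}\Psi(\rho,\omega)$ extends continuously to $\rho=0$, with value $\partial^k_\rho\Psi(0,\omega)/k!$. By richness, this value is zero for every $\omega$, a contradiction. Hence $\Psi\equiv0$.

Thus $F$ vanishes at all states reached from $z_0$ with continuous inputs starting at $u(0)$. By density in $L^1$, it vanishes at the points (5) with all $t_i\geq0$. Analyticity in $(t_1,\dots,t_k)$ removes the sign condition, and continuity of $F$ concludes the proof. ∎

#### 4.4.2 Proof that $M$ contains an invariant linear subspace

We need a way to separate exponential rates.

**Lemma 4.8.** *Let $\Lambda_0,\Lambda_1\subset\mathbb R$ be disjoint compact sets and let $\theta<\min\Lambda_1$. There are real polynomials $Q_l(x)=\sum_nq_{l,n}x^n$ such that $Q_l(e^\lambda)\to i$ uniformly for $\lambda\in\Lambda_i$, $i=0,1$, and $\sum_n|q_{l,n}|e^{n\theta}\to0$.*

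*Proof.* Pick $\theta<\theta'<\min\Lambda_1$. The compact sets $e^{\Lambda_1}$ and $e^{\Lambda_0}\cup\{x\in\mathbb C:|x|\le e^{\theta'}\}$ are disjoint, and their union has connected complement. Runge's theorem [15, Chapter 13] gives polynomials tending uniformly to $1$ on the first set and to $0$ on the second. By symmetry, we may keep only the real parts of their coefficients. Cauchy's estimates on the disc give the last property. ∎

Call a closed subspace of $X$ *stable* if it contains $b_1,\dots,b_m$ and is preserved by the three maps $h\mapsto\tau h$, $h\mapsto W\operatorname{sign}h$ and $h\mapsto WS(h)$. The following lemma is the key step.

**Lemma 4.9.** *The set $B=\{h\in X: M+\mathbb Rh=M\}$ is a stable subspace, and $B\subset M$. Moreover, the flows of $z\mapsto-az$ and $z\mapsto KS(z)$ preserve $M$.*

*Proof.* Let $\mathcal T$ be the set of globally Lipschitz vector fields on $X$ whose flows preserve $M$ for all real times. Since $M$ is closed, $\mathcal T$ has three properties.

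- It is a vector space, by the product formula $e^{t(Y+Z)}=\lim(e^{tY/n}\circ e^{tZ/n})^n$.
- It contains every globally Lipschitz field that is a limit of its elements uniformly on bounded sets, by Grönwall's lemma.
- If $Y\in\mathcal T$ and an invertible affine map $z\mapsto Lz+h$ sends $M$ onto $M$, then $z\mapsto L^{-1}Y(Lz+h)$ is in $\mathcal T$, by conjugation of flows.

All limits below are uniform on bounded sets. The set $B$ consists of the constant fields in $\mathcal T$, so it is a closed subspace. Taking differences of the fields $f_\nu$ gives $ab_j\in B$.

*Step 1: time constants.* Let $h\in B$. Then $\lambda^{-1}f_0(\cdot+\lambda h)\to-ah$ as $\lambda\to+\infty$, so $aB\subset B$. Since $\tau$ is a uniform limit of polynomials in $a$, we get $\tau B\subset B$, and hence $b_j\in B$. Moreover, $\mathcal T$ contains

$$
Z_h(z):=f_0(z+h)+ah=-az+KS(z+h).
$$

*Step 2: saturation.* Since $K$ is bounded from $L^1$ to $X$, dominated convergence gives

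$$
Z_{\lambda h}-Z_{-\lambda h}\longrightarrow(s_+-s_-)K\operatorname{sign}h.
$$

Hence $W\operatorname{sign}h\in B$. It follows that $\overline R\subset B$, and in particular $h_*\in B$.

*Step 3: switching the coupling off.* Since $h_*\neq0$ a.e.,

$$
\tfrac12(Z_{\lambda h_*}+Z_{-\lambda h_*})(z)\longrightarrow-az+\tfrac12(s_++s_-)K\mathbf 1.
$$

The last term is zero if $S$ is odd. Otherwise it lies in $B$, because $\mathbf 1=\operatorname{sign}b_1$. Therefore $z\mapsto-az$ is in $\mathcal T$, and so is $z\mapsto KS(z+h)$ for every $h\in B$. Also, $0=\lim_{t\to+\infty}e^{-ta}z_0$ lies in $M$, so $B\subset M$.

*Step 4: extracting constant fields.* Fix $h\in B$ and an integer $N$ with $N\min\Lambda>\max\Lambda$. By Step 3, the fields $Y_n(z)=e^{na}KS(e^{-na}z+h)$, $n\ge0$, belong to $\mathcal T$. Taylor's formula gives

$$
Y_n(z)(r)=\sum_{k=0}^{N-1}\frac{a(r)}{k!}\int_\Omega e^{n(a(r)-ka(r'))}\,w(r,r')\,S^{(k)}(h(r'))\,z(r')^k\,d\mu(r')+O(\|z\|_X^N),
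$$

uniformly in $n$ and $r$. Apply Lemma 4.8 with $\theta=0$, $\Lambda_1=\Lambda$ and

$$
\Lambda_0=\{\lambda-k\lambda':\ \lambda,\lambda'\in\Lambda,\ 1\le k<N\}.
$$

These sets are disjoint by Assumption 2.2. In $\sum_nq_{l,n}Y_n$, the remainder and the terms with $k\geq1$ tend to zero, while the term $k=0$ tends to the constant field $KS(h)$. Hence $WS(h)\in B$. ∎

#### 4.4.3 Proof that stable subspaces generate synchrony subspaces

The next argument is a duality argument in the style of [9]. Müntz's theorem compensates for the absence of adjustable thresholds. We use it in the following form [15, Theorem 15.26]. Let $J$ be a set of positive integers. If $\sum_{k\in J}1/k=\infty$, then $1$ and the $x^k$, $k\in J$, span a dense subspace of $C[0,1]$. Otherwise, their closed span contains no other positive power of $x$.

**Lemma 4.10.** *Let $B$ be any stable subspace. Then the closed span $V$ of $S(B)$ in $H$ is a synchrony subspace. If the field is irreducible, then $v=0$ is the only $v\in L^1$ that annihilates $S'(B)$.*

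*Proof.* Set $\varepsilon=\operatorname{sign}h_*$ and $B_+=\varepsilon B$. Then $B_+$ contains $h=|h_*|>0$. Moreover, $S(B)=\varepsilon S(B_+)$ and $S'(B)=S'(B_+)$, because $S$ is odd or $\varepsilon=1$. Let $\mathcal F$ be the $\sigma$-algebra generated by $B_+$.

Let $\phi\in\{S,S'\}$, and suppose that $v\in L^1$ annihilates $\phi(B_+)$. We claim that $v$ annihilates $L^\infty(\mathcal F)$.

The set $J=\{k\geq1:\phi^{(k)}(0)\ne0\}$ is nonempty, and $\sum_{k\in J}1/k=\infty$. Otherwise, fix $k_0\in J$. By the theorems of Müntz and Hahn-Banach, some finite signed measure $\nu$ on $[0,1]$ annihilates $1$ and all $x^k$ with $k\in J\setminus\{k_0\}$, but not $x^{k_0}$. Then $\int\phi(\lambda x)\,d\nu(x)=C\lambda^{k_0}$ with $C\ne0$, first for small $\lambda$ and then for all real $\lambda$ by analyticity. This contradicts the boundedness of $\phi$.

Let $g\in B_+$. Expanding $\langle v,\phi(\lambda h+sg)\rangle=0$ at $(\lambda,s)=(0,0)$ gives

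$$
\langle v,g^jh^{k-j}\rangle=0,\qquad k\in J,\quad0\le j\le k.
$$

Fix $j\geq0$. By Müntz's theorem, the image of the measure $vg^j\mu$ under $h$ annihilates every continuous function on $[0,\|h\|_X]$ that vanishes at $0$. This image has no mass at $0$, so it is zero. In particular, $\langle v,g^j\rangle=0$.

Summing the exponential series gives $\langle v,e^{ig}\rangle=0$ for every $g\in B_+$. By uniqueness of Fourier transforms, the image of $v\mu$ under any finite tuple of elements of $B_+$ is zero. The monotone class theorem proves the claim.

For $\phi=S$, the claim gives $V=\varepsilon L^2(\mathcal F)$. This space contains $B$, hence the $b_j$. Since $WS(B)\subset B$, we have $WV\subset V$. Finally, $\tau=(\tau h)/h$ is $\mathcal F$-measurable. So $V$ is a synchrony subspace.

If the field is irreducible, then $\mathcal F$ is the full $\sigma$-algebra, and the claim for $\phi=S'$ gives the second statement. ∎

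Lemmas 4.9 and 4.10 together yield the following.

**Proposition 4.11.** *If $v\in H$ and $\langle v,S(z)\rangle=0$ for all $z\in M$, then $v$ is orthogonal to a synchrony subspace.*

#### 4.4.4 Proof of Theorem 4.3

By Duhamel's formula, $z(T)=e^{-Ta}z_0+\Phi(z_0)$, where

$$
\Phi(z_0)=\int_0^Te^{-(T-s)a}\big(KS(z(s))+a\,b\cdot u(s)\big)\,ds.
$$

Since $S$ is bounded and $K$ is compact on $H$, the integrand stays in a fixed compact subset of $H$. The range of $\Phi$ is therefore relatively compact in $H$, and it is bounded in $X$. This has two consequences.

First, every synchrony subspace $V$, including $H$, contains a $T$-periodic solution. Indeed, Schauder's theorem applies to $(1-e^{-Ta})^{-1}\Phi$ on the intersection of $V$ with a large closed ball of $X$, in the topology of $H$.

Second, iterating Duhamel's formula shows that, along any solution,

$$
(z(nT))_{n\ge0}\ \text{ is bounded in }X\text{ and relatively compact in }H.\tag{6}
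$$

*(i)⇒(ii).* Suppose that the infimum is zero for some $v$. Then $\int_0^T\langle v,S(z(n_kT+s))\rangle^2ds\to0$ for some integers $n_k$. By (6), a subsequence of $z(n_kT)$ converges in $H$ to some $z^*_0\in X$. The solution $z^*$ issued from $z_0^*$ satisfies $\langle v,S(z^*)\rangle=0$ on $[0,T]$. Lemma 4.7, Proposition 4.11 and irreducibility give $v=0$.

*(ii)⇒(iii).* Take $\kappa=1$ and $P=\big(\int_0^TS(z)S(z)^*ds\big)^{1/2}$, which is injective by (ii).

*(iii)⇒(i).* A proper synchrony subspace $V$ would contain a periodic solution. Along it, the left-hand side of (3) vanishes for $v\in V^\perp$, so $P$ cannot be injective. ∎

#### 4.4.5 Proof of Corollary 4.6

Set $e=\hat z_2-z_2$ and $\tilde D=\hat D-D$. By the result of [7] recalled above, $\tilde D$ is bounded, $e\to0$, $\dot{\tilde D}\to0$ and $\dot e-\tilde DS(z)\to0$. Integration gives

$$
\tilde D(nT)\int_0^sS(z(nT+s'))\,ds'\longrightarrow0,\qquad s\in[0,T].
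$$

By (6), every subsequence has a further subsequence along which $z(nT+\cdot)$ converges to a solution $z^*$. Along it, $\tilde D(nT)$ tends to zero on each vector $\int_0^sS(z^*)$. These vectors span a dense subspace of $H$, by Lemma 4.7 and Proposition 4.11.

Hence $\tilde D(nT)\to0$ strongly, and so does $\tilde D(t)$. This proves the result for $P$ of finite rank. The general case follows by approximation, since $\|\tilde DP\|_{\mathcal L_2}\le\|\tilde D\|_{\mathcal L_2}\|P\|$. ∎

#### 4.4.6 Proof of Theorem 4.4

An isomorphism commutes with $S$, because either $S$ is odd or $b_1=\Pi\tilde b_1$ forces $\varepsilon=1$. It therefore maps solutions to solutions and preserves the output.

Conversely, assume that $y=\tilde y$ on $[0,\delta]$. Regard the two fields as a single field on $\Omega\sqcup\tilde\Omega$, with a block-diagonal kernel and electrodes $(b_j,\tilde b_j)$. It satisfies Assumptions 2.1 and 2.2. It is recruitable, because the restrictions of its space $R$ contain the corresponding spaces of $\Sigma$ and $\tilde\Sigma$.

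By Lemma 4.7, its set $M$, built from $(z_0,\tilde z_0)$, satisfies

$$
\langle c,S(z)\rangle=\langle\tilde c,S(\tilde z)\rangle,\qquad\forall(z,\tilde z)\in M.\tag{7}
$$

By Proposition 4.11, $(c,-\tilde c)$ is orthogonal to a synchrony subspace $V=\varepsilon L^2(\mathcal F)$ of the joint field. We may assume that $\varepsilon=1$. This is automatic if $S$ is not odd. If $S$ is odd, the change of variable $z\mapsto\varepsilon z$ replaces each field by an isomorphic minimal one.

*Step 1: the fields are isomorphic.* Since $V$ is separable, $\mathcal F$ is generated by one Borel map $\chi:\Omega\sqcup\tilde\Omega\to[0,1]$. The square-integrable functions of $\chi|_\Omega$ form a synchrony subspace of $\Sigma$, hence all of $H$. In particular, a Borel injection $\Omega\to[0,1]$ is a.e. a function of $\chi$. After removing null sets, $\chi$ is thus injective on $\Omega$, and likewise on $\tilde\Omega$.

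Let $\nu$ and $\tilde\nu$ be the images of $\mu$ and $\tilde\mu$ under $\chi$. By Lebesgue decomposition, there is a Borel set $A$ such that $\tilde\nu(A)=0$ and $\nu\ll\tilde\nu$ outside $A$. Set $E=\Omega\cap\chi^{-1}(A)$.

Let $g\in X$ vanish outside $E$. Then $(g,0)$ is a function of $\chi$, so it lies in $V$, and $\langle c,g\rangle=0$. Moreover, $(Wg,0)\in V$ can be written as $\psi\circ\chi$. The function $\psi$ vanishes $\tilde\nu$-a.e., hence $\nu$-a.e. outside $A$. So $Wg=0$ outside $E$.

We have shown that $c=0$ on $E$ and $w=0$ on $(\Omega\setminus E)\times E$. By visibility, $\mu(E)=0$, that is, $\nu\ll\tilde\nu$. By symmetry, the two measures are equivalent.

Therefore $\pi=(\chi|_{\tilde\Omega})^{-1}\circ\chi|_\Omega$ is a Borel bijection between full-measure sets that preserves null sets in both directions. The bounded elements of $V$ are exactly the pairs $(g\circ\pi,g)$ with $g\in L^\infty(\tilde\Omega)$. Definition 2.4 and the relation $(c,-\tilde c)\perp V$ now give (2).

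*Step 2: the initial states correspond.* Using $\Pi$, we may assume that $\tilde\Sigma=\Sigma$. Let $B$ be the space given by Lemma 4.9 for the joint field. Then $B_0=\{h\in X:(h,h)\in B\}$ is stable for $\Sigma$. We claim that, for $v\in H$,

$$
\langle v,S(z)-S(\tilde z)\rangle=0\ \text{ on }M\quad\Longrightarrow\quad v\,(z-\tilde z)=0\ \text{ for all }(z,\tilde z)\in M.\tag{8}
$$

Indeed, if $(z,\tilde z)\in M$ and $h\in B_0$, then $(e^{-na}z+h,\,e^{-na}\tilde z+h)\in M$. With $N$ as in the proof of Lemma 4.9, Taylor's formula gives

$$
0=\sum_{k=1}^{N-1}\frac1{k!}\big\langle v,\,e^{-nka}S^{(k)}(h)\,(z^k-\tilde z^k)\big\rangle+O(e^{-nN\min\Lambda}).
$$

Apply Lemma 4.8 with $\Lambda_1=-\Lambda$, $\Lambda_0=\{-k\lambda:\lambda\in\Lambda,\ 2\le k<N\}$ and $\theta=-N\min\Lambda$. The two sets are disjoint by Assumption 2.2. Only the term $k=1$ survives, so $\langle v(z-\tilde z),S'(h)\rangle=0$ for all $h\in B_0$. Lemma 4.10 gives (8).

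Let $E$ now be the essential union of the sets $\{z\neq\tilde z\}$ over $(z,\tilde z)\in M$. By (7) and (8), $c=0$ on $E$.

If $\psi\in H$ vanishes on $E$, then $\psi(z-\tilde z)=0$ on $M$. Differentiating $\langle\tau\psi,z-\tilde z\rangle=0$ along the flow of $f_0$ gives $\langle W^*\psi,S(z)-S(\tilde z)\rangle=0$ on $M$. By (8), $W^*\psi=0$ on $E$. Hence $w=0$ on $(\Omega\setminus E)\times E$. By visibility, $\mu(E)=0$, and so $z_0=\tilde z_0$. ∎

**Remark 4.12 (Voltage sensors).** For outputs of the form $y=\langle d,z\rangle$, the "only if" part of Theorem 4.4 holds with $c=W^*(d/\tau)$ in Definitions 2.5 and 2.6. Indeed, Lemma 4.7 gives $\langle d,z\rangle=\langle\tilde d,\tilde z\rangle$ on $M$. Differentiating along the flow of $KS(\cdot)$ yields (7), which is all that the proof uses.

**Remark 4.13 (Generic kernels).** If $\overline R\supset C(\Omega)$, as in Proposition 3.1(b), then (ii), (iii) and Corollary 4.6 hold without nonresonance, for any $\tau$ bounded above and away from zero. Steps 1 and 2 of Lemma 4.9 still give $z_0+C(\Omega)\subset M$. If $v$ annihilates $S(M)$, then it annihilates $\operatorname{sign}h$ for every continuous $h$. It thus annihilates the indicator of every open set, and $v=0$.

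## 5 Counterexamples

We show that (i) no longer implies (ii) if either recruitment or nonresonance is dropped from Theorem 4.3. Take the odd increasing sigmoid

$$
S(x)=\int_0^x\frac{1-\cos s}{s^2}\,ds,
$$

which satisfies Assumption 2.1. Let $\mathcal P_d$ be the space of real odd functions on $\mathbb R^d$ whose Fourier transform lies in $C_c^\infty((-1,1)^d)$. Set $U_d=(0,1)\times(-1,1)^{d-1}$.

With $L=r\cdot\nabla_r$, we have $(L^2+L)\,S(r\cdot x)=\sin(r\cdot x)$. Fourier inversion, integration by parts and oddness show that every $F\in\mathcal P_d$ can be written as

$$
F(x)=\int_{U_d}p(r)\,S(r\cdot x)\,dr\tag{9}
$$

with $p$ bounded. A continuum of neurons can therefore realize vector fields with curved invariant manifolds.

**Example 5.1 (Without recruitment).** Take $G\in\mathcal P_1\setminus\{0\}$ with spectrum in $(-\frac12,\frac12)$, and consider

$$
\dot x=-x+(u,F_2(x),F_3(x)),\qquad F_2=G(x_1),\qquad F_3=G(x_2)-x_2G'(x_2)+G(x_1)G'(x_2).
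$$

Then $\frac d{dt}(x_3-G(x_2))=-(x_3-G(x_2))$. From rest, we thus have $x_3=G(x_2)$ for every input.

Let $\Omega\subset\mathbb R^3$ be the union of copies of $U_1$ on the $r_1$ and $r_2$ axes, and of copies of $U_2$ in the $(r_1,r_2)$ and $(r_2,r_3)$ planes. Let $\mu$ be the sum of their Lebesgue measures. By (9), $F_i(x)=\langle p_i,S(r\cdot x)\rangle$ for some $p_i\in X$. Set

$$
\tau=1,\qquad b=r_1,\qquad w(r,r')=r_2p_2(r')+r_3p_3(r').
$$

The solution of (1) from rest is then $z(t,r)=r\cdot x(t)$.

The nonzero function $(x_3-G(x_2))G'(x_2)G'(x_3)$ belongs to $\mathcal P_2$. By (9), there is $v\neq0$ such that $\langle v,S(z(t))\rangle=0$ for all times and all inputs. So (ii) fails.

Yet the field is irreducible. A synchrony subspace $V$ contains $r_1$, hence $WS(sr_1)=G(s)h$ for all $s$, where $h=r_2+G'(0)r_3$. It then contains $WS(sh)=(G(s)-sG'(s))\,r_3$. Since $G$ is not linear, $V$ contains all three coordinates. The map $r\mapsto\varepsilon(r)r$ is thus $\mathcal F$-measurable. It is injective because $\Omega\cap(-\Omega)=\emptyset$. Hence $V=H$.

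**Example 5.2 (With resonance).** Write $x=(x_1,\eta)\in\mathbb R\times\mathbb R^2$ and $\xi=(\xi_1,\theta)\in\mathbb R\times\mathbb R^3$. Choose $\Gamma\in(\mathcal P_3)^2$ such that the values of $\Gamma(\cdot,0)$ span $\mathbb R^2$, and set $C(\eta)=(\eta_1^3,\eta_1^2\eta_2,\eta_1\eta_2^2)$. Consider

$$
\dot x=-x+(u,\Gamma(x)),\qquad\tfrac13\dot\xi=-\xi+\big(u,\tfrac13C'(\eta)\Gamma(x)\big).
$$

As above, (9) realizes this system as a field on $U_3\sqcup U_4$. On $U_3$ we have $z=r\cdot x$ and $\tau=1$, and on $U_4$ we have $z=r\cdot\xi$ and $\tau=\frac13$. The profile $b=r_1$ is positive, so the field is recruitable.

From rest, Euler's identity gives $\theta=C(\eta)$, hence $\theta_1\theta_3=\theta_2^2$. Applying (9) to $(\theta_1\theta_3-\theta_2^2)F(\xi)$, with $F\in\mathcal P_4\setminus\{0\}$, shows that (ii) fails.

This field is irreducible too. Since $\tau$ is $\mathcal F$-measurable, a synchrony subspace $V$ is preserved by restriction to each component. It contains $WS(sr_1\mathbf 1_{U_3})$ for all $s$, hence every linear form on $U_3$. It then contains the forms $r\cdot(0,C'(\eta)\Gamma(x))$ on $U_4$. For small $\eta$, the values of $\Gamma(\cdot,\eta)$ span $\mathbb R^2$, so $V$ contains $r\cdot(0,C(\eta))$. Together with $r_1$, these give every linear form on $U_4$. As before, $V=H$.

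## 6 Conclusion

For recruitable fields satisfying Assumptions 2.1 and 2.2, the excitation question raised in [7] has a structural answer: a small rich periodic input applied through finitely many electrodes succeeds exactly when there is no synchrony. Within the class of minimal fields, the same input lets one scalar sensor determine the kernel up to isomorphism.

These results are qualitative. They concern exact data and give no rate of convergence, and Theorem 4.4 is a uniqueness statement rather than an algorithm. Stability estimates under noise, recursive estimators driven by the scalar output, and extensions to axonal delays or position-dependent activation functions remain to be studied.
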